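\documentclass[aps,prxquantum,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathbb{I}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Non-simultaneous false traps of variational quantum algorithms with commuting data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many variational quantum algorithms maximize an objective $F(U)=\sum_{m=1}^M\omega_m\tr[U\rho_mU^\dagger O_m]$. If the states commute with one another, and so do the observables, then the maximum over all unitaries is attained by a permutation of eigenbases. The known criteria for false traps (FTs), i.e., local maxima that are not global, examine such permutations, which are simultaneously critical for every term. We ask whether commuting data can also trap an optimizer elsewhere on the unitary group. For $M=2$, and for three-outcome measurements, we prove that they cannot, in any dimension, unless the spectra satisfy a nongeneric orthogonality relation that we call a tie. This classifies all FTs of these problems in the absence of ties. Allowing ties, we show that every local optimum for $M=2$ splits into blocks on which the objective is constant, which gives a local version of the Hoffman--Wielandt theorem. A two-qubit example with a tie has FTs although none of them is simultaneous. The block structure fails for $M=3$. For every $M\geq4$ and every dimension $D\geq10$, we construct an open set of commuting data that have no ties and possess non-simultaneous FTs. The generic question is thereby settled for every number of terms except three.
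\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms (VQAs) train a parameterized circuit with a classical optimizer~\cite{Cerezo}. In tasks that involve several input states, such as classification and state discrimination, the quantity to be maximized often takes the form
\begin{equation}\label{obj}
F(U)=\sum_{m=1}^M\omega_m\tr[U\rho_mU^\dagger O_m].
\end{equation}
Here $U$ is the unitary implemented by the circuit on a $D$-dimensional space, the $\rho_m$ are states, the $O_m$ are observables, and the $\omega_m$ are real weights. A local optimizer may stop at a \textit{false trap} (FT), a local maximum that is not global. It is therefore important to know where FTs can be located.

For $M=1$, there are no FTs on the unitary group~\cite{Brockett,Rabitz,WuRabitzHsieh}. Ge, Cheng, Zhang, and Wu~\cite{Ge} recently showed that FTs do occur with several terms. They assume that the states commute with one another and that the observables commute with one another; we refer to this as \textit{commuting data}. The unitaries that match the two eigenbases by a permutation are then critical for every term, and are examples of what they call \textit{simultaneous} critical points. For suitable projective measurements, they characterize the FTs among these points by cyclic exchanges of eigenvalues. They also find many non-simultaneous critical points numerically in one perfectly distinguishable example, all of which turn out to be saddles. This suggests a question that is independent of distinguishability: \textit{for commuting data, must every FT be simultaneous?} If so, the search for FTs is a finite combinatorial problem. If not, purely classical data can hold a quantum optimizer in a coherent superposition.

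Earlier work settles the corresponding question for the \textit{global} maximum. It is attained at a permutation by the argument of Hoffman and Wielandt~\cite{HW}, and the same reduction to an assignment problem is known for commuting sums of heterogeneous quadratic forms~\cite{Bolla,Gilman}. Gradient flows for such objectives were studied in Refs.~\cite{BrockettWong,LiPoon}, and their complex critical points were counted in small dimensions in Ref.~\cite{Friedman}. For \textit{local} optima, the closest results that we know concern the orbit of one Hermitian matrix. They are the local Lidskii theorem~\cite{Massey} and a recent local rigidity theorem for determinants~\cite{MdO}. To our knowledge, the local optima of Eq.~(\ref{obj}) with commuting data have not been classified even for $M=2$.

In this work, we first prove a structure theorem for $M=2$ (Theorem~\ref{thm1}). At any local optimum, the Hilbert space splits into invariant blocks on which the objective is constant. These blocks can be nontrivial only if the spectra have a \textit{tie}, a nongeneric coincidence specified in Definition~\ref{def:tie}. Without ties, the local maxima are exactly the permutations that no transposition improves, up to symmetries of the data. The same holds for three-outcome measurements (Corollary~\ref{cor1}). In the language of normal matrices, this is a local Hoffman--Wielandt theorem (Corollary~\ref{cor2}). The hypothesis on ties is needed, as the example in Eq.~(\ref{tieexample}) shows.

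Next, we show that the answer changes with the number of terms. The block structure already fails for $M=3$. For $M\geq4$ and $D\geq10$, non-simultaneous FTs occur on an open set of commuting data without ties (Theorem~\ref{thm2}). They also occur for a projective measurement with seven outcomes (Theorem~\ref{thm3}). We do not settle the case of three general terms without ties.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} treats two-term objectives, and Sec.~\ref{sec4} treats objectives with more terms. Sections~\ref{sec5} and~\ref{sec6} contain the discussion and the conclusion. The longer proofs are given in the Appendices.

\section{Preliminaries}\label{sec2}

\subsection{The landscape of commuting data}

We work on the full unitary group $\mathcal{U}(D)$. The results carry over to a parameterized circuit whose parameter map is onto and has everywhere surjective differential, which is the setting of Ref.~\cite{Ge}. Local maxima are defined by comparison with all points in a neighborhood.

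Write $\sigma_m=\omega_m\rho_m$. For commuting data, we may absorb two fixed unitaries into $U$ and take all $O_m$ and $\sigma_m$ to be diagonal. Collect the $i$-th diagonal entries of $O_1,\dots,O_M$ in a vector $\bo_i\in\mathbb{R}^M$, and those of $\sigma_1,\dots,\sigma_M$ in $\bl_i\in\mathbb{R}^M$. Then
\begin{equation}\label{Wform}
F(U)=\sum_{i,j=1}^DW_{ij}|U_{ij}|^2,\qquad W_{ij}=\langle\bo_i,\bl_j\rangle .
\end{equation}
Adding a multiple of the identity to $\sigma_m$ changes $F$ by a constant and leaves all commutators unchanged. Hence every choice of real vectors $\bo_i,\bl_i$ can be realized by states with positive weights, up to such a shift. Open sets of commuting data refer to these $2MD$ real coordinates.

The matrix $(|U_{ij}|^2)$ is doubly stochastic. By Birkhoff's theorem, the global maximum of $F$ is therefore attained at a permutation matrix.

At a given point $U$, set
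\begin{equation}
A_m=O_m,\qquad B_m=U\sigma_mU^\dagger .
\end{equation}
Differentiating $F(e^{isX}U)$ for Hermitian $X$ gives the critical-point condition~\cite{Ge}
\begin{equation}\label{crit}
\sum_{m=1}^M[A_m,B_m]=0 .
\end{equation}
With $\langle X,Y\rangle=\tr[X^\dagger Y]$, the second derivative is
\begin{align}
\frac{d^2}{ds^2}F(e^{isX}U)\Big|_{s=0}&=-\langle X,\cH X\rangle,\label{hess}\\
\cH X&:=\sum_{m=1}^M[A_m,[B_m,X]] .\nonumber
\end{align}

The maps $a_m=[A_m,\cdot\,]$ and $b_m=[B_m,\cdot\,]$ are self-adjoint for this inner product. The $a_m$ commute with one another, and so do the $b_m$. At a critical point, Eq.~(\ref{crit}) and the Jacobi identity give
\begin{equation}\label{twoforms}
\cH=\sum_ma_mb_m=\sum_mb_ma_m,
\end{equation}
so $\cH$ is self-adjoint. It also satisfies $\cH(X^\dagger)=(\cH X)^\dagger$.

At every local optimum, $\cH$ is semidefinite. In the converse direction we use the Morse--Bott criterion: if $U$ lies on a submanifold of critical points, and $\cH$ is positive definite on a complement of its tangent space at $U$, then $U$ is a local maximum.

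\subsection{Classical points, ties, and flat blocks}

\begin{Definition}
A point $U$ is simultaneous~\cite{Ge} if $[A_m,B_m]=0$ for all $m$. It is classical if $[A_p,B_q]=0$ for all $p$ and $q$.
\end{Definition}

Classical points are simultaneous, and they are the points parameterized explicitly in Ref.~\cite{Ge}. Each is a product $U_oPU_\sigma$, where $P$ is a permutation matrix, $U_o$ commutes with all $O_m$, and $U_\sigma$ commutes with all $\sigma_m$. A common eigenbasis of the $A_m$ and $B_m$ pairs $\bo_i$ with $\bl_{\pi(i)}$ for some permutation $\pi$. In this basis,
\begin{equation}\label{classicalH}
\cH\,|i\rangle\langle k|=\langle\bo_i-\bo_k,\bl_{\pi(i)}-\bl_{\pi(k)}\rangle\,|i\rangle\langle k| .
\end{equation}
The coefficient is the amount by which $F$ decreases when $\pi(i)$ and $\pi(k)$ are exchanged.

\begin{Definition}\label{def:tie}
Commuting data have a tie if
\begin{equation}\nonumber
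\langle\bo_i-\bo_k,\bl_j-\bl_l\rangle=0
\end{equation}
for some indices with $\bo_i\neq\bo_k$ and $\bl_j\neq\bl_l$.
\end{Definition}

A repeated joint eigenvalue does not count as a tie. For any fixed observables, including projectors of high rank, the $\bl_j$ that produce a tie lie in a finite union of hyperplanes.

\begin{Definition}
A flat block at $U$ is a nonzero subspace, invariant under all $A_m$ and $B_m$, with the following property. If $\bo,\bo'$ are joint eigenvalues of the $A_m$ on this subspace, and $\bl,\bl'$ are joint eigenvalues of the $B_m$ on it, then $\langle\bo-\bo',\bl-\bl'\rangle=0$.
\end{Definition}

On a flat block, $\langle\bo,\bl\rangle$ is a function of $\bo$ plus a function of $\bl$. By double stochasticity, $F(VU)=F(U)$ for every unitary $V$ that acts only within the block. Every one-dimensional invariant subspace is a flat block.

\section{Landscapes of Two-Term Objectives}\label{sec3}

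In this section, we determine the structure of local optima for $M=2$. We then classify FTs in the absence of ties and show what a tie can change.

\subsection{The structure of local optima}

\begin{Theorem}\label{thm1}
Consider commuting data with $M=2$, and let $U$ be a critical point with semidefinite Hessian. Then $\mathbb{C}^D$ is an orthogonal direct sum of flat blocks at $U$. In particular, $U$ is joined to a classical point by a path on which $F$ is constant. If the data have no ties, then $U$ itself is classical.
\end{Theorem}

The proof tests the Hessian on the commutators
\begin{equation}
K_{pq}=i[A_p,B_q] .
\end{equation}
This is in the spirit of the stability arguments of Bourguignon and Lawson~\cite{BL}, who built test variations of a Yang--Mills field from its curvature.

We begin with an identity that holds at every critical point, for any $M$. Equation~(\ref{twoforms}) gives $\cH A_p=0$. Since $b_kB_q=0$, the Leibniz rule yields
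\begin{align}
\cH(A_pB_q)&=(\cH A_p)B_q+\sum_k(b_kA_p)(a_kB_q)\nonumber\\
&=\sum_kK_{pk}K_{kq}.\label{key}
\end{align}
Subtracting the adjoint of this equation, we obtain
\begin{equation}\label{key2}
\cH K_{pq}=i\sum_k[K_{pk},K_{kq}] .
\end{equation}
For $M=2$, Eq.~(\ref{crit}) allows us to write
\begin{equation}\label{xyz}
K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}
=\begin{pmatrix}x&y\\z&-x\end{pmatrix}
\end{equation}
with Hermitian operators $x,y,z$.

\begin{Lemma}\label{lem1}
Under the hypotheses of Theorem~\ref{thm1}, the operators $x,y,z$ commute and satisfy $x^2+yz=0$.
\end{Lemma}

\textit{Proof.} Because $\cH$ is semidefinite, every Hermitian $X$ obeys
\begin{equation}\label{isotropic}
\langle X,\cH X\rangle=0\quad\Longrightarrow\quad\cH X=0 .
\end{equation}
We apply this implication four times. Equation~(\ref{key2}) reads
\begin{equation}\nonumber
\cH y=2i[x,y],\quad \cH z=2i[z,x],\quad \cH x=i[y,z].
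\end{equation}
By cyclicity of the trace, $\langle y,\cH y\rangle=\langle z,\cH z\rangle=0$. Hence $[x,y]=[z,x]=0$. It follows that
\begin{equation}\nonumber
\langle x,\cH x\rangle=i\tr\big([x,y]z\big)=0,
\end{equation}
and so $[y,z]=0$ as well.

Now put $S=A_1B_1+B_1A_1$. Equation~(\ref{key}) and its adjoint give $\cH S=2(x^2+yz)$. For every matrix $Y$,
\begin{equation}\label{swap}
\tr\big([A_2,B_2][A_1,Y]\big)=\tr\big([A_1,B_2][A_2,Y]\big),
\end{equation}
since both sides equal $-\tr(B_2\,a_1a_2Y)$. Choose $Y=B_1A_1B_1$, for which
\begin{align*}
i[A_1,Y]&=xA_1B_1+B_1A_1x,\\
i[A_2,Y]&=zA_1B_1+B_1A_1z .
\end{align*}
Using $yz=zy$, Eq.~(\ref{swap}) becomes $-\tr(x^2S)=\tr(yzS)$. This says that $\langle S,\cH S\rangle=0$. Therefore $\cH S=0$, which proves the lemma.

The rest of the argument is algebraic and does not involve the Hessian.

\begin{Lemma}\label{lem2}
Let $(A_1,A_2)$ and $(B_1,B_2)$ be two commuting pairs of Hermitian matrices that satisfy Eq.~(\ref{crit}). If $x,y,z$ commute and $x^2+yz=0$, then the space is an orthogonal direct sum of flat blocks.
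\end{Lemma}

Lemma~\ref{lem2} is proved in Appendix~\ref{appA}. Together, the two lemmas give the decomposition in Theorem~\ref{thm1}. Within each block, we can rotate the eigenbasis of the $B_m$ continuously onto that of the $A_m$. This leaves $F$ unchanged and ends at a classical point. If there are no ties, then on each flat block either all $A_m$ or all $B_m$ are scalars, so $U$ is already classical. Theorem~\ref{thm1} follows.

\subsection{Necessary and sufficient condition for false traps}

\begin{Corollary}\label{cor1}
Consider commuting data without ties. Suppose that $M=2$, or that $M=3$ and $O_1+O_2+O_3=\Id$. The following statements are equivalent:

(i) $U$ is a local maximum;

(ii) $U$ is a critical point with negative semidefinite Hessian;

(iii) $U$ is classical, and its pairing satisfies
\begin{equation}\label{monotone}
\langle\bo_i-\bo_k,\bl_{\pi(i)}-\bl_{\pi(k)}\rangle\geq0\quad\text{for all } i,k .
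\end{equation}
Consequently, the landscape has an FT if and only if some permutation satisfies Eq.~(\ref{monotone}) without maximizing $\sum_iW_{i\pi(i)}$.
\end{Corollary}

\textit{Proof.} Let $M=2$. Clearly (i) implies (ii). By Theorem~\ref{thm1} and Eq.~(\ref{classicalH}), (ii) implies (iii). Assume (iii), so that $\cH\geq0$. As there are no ties, the kernel of $\cH$ is spanned by those $|i\rangle\langle k|$ with $\bo_i=\bo_k$ or $\bl_{\pi(i)}=\bl_{\pi(k)}$. Its Hermitian part is the tangent space of the symmetry orbit $\{U_oUU_\sigma\}$, which is a manifold of critical points. The Morse--Bott criterion gives (i).

For $M=3$, eliminating $O_3$ gives
\begin{equation}\nonumber
F(U)=\sum_{m=1}^2\tr[U(\sigma_m-\sigma_3)U^\dagger O_m]+\tr\,\sigma_3 .
\end{equation}
This reduction preserves the inner products in Definition~\ref{def:tie}, because the coordinates of $\bo_i-\bo_k$ sum to zero. Hence the reduced data have no ties. If all $\bo_i$ coincide, the corollary is trivial. Otherwise, the absence of ties ensures that distinct $\bl_j$ remain distinct after the reduction. Each $\sigma_m$ is then a function of the two reduced operators, and the two problems have the same classical points. This proves the corollary.

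The loop criterion for three-outcome projective measurements in Ref.~\cite{Ge} is derived by examining classical points. Corollary~\ref{cor1} shows that, in the absence of ties, no other points need to be examined.

The first-order condition alone would not give this conclusion. For instance, take $D=3$ and $\sigma_m=O_m=|m\rangle\langle m|$ for $m=1,2,3$. These data have no ties, yet the reflection with entries $U_{ij}=\delta_{ij}-2/3$ is a non-simultaneous critical point.

Theorem~\ref{thm1} can also be stated for normal matrices. The Hoffman--Wielandt theorem~\cite{HW} says that the smallest and largest Frobenius distances between their unitary orbits are given by matchings of eigenvalues. This extends to all local extrema.

\begin{Corollary}\label{cor2}
Let $N$ and $N'$ be normal matrices with eigenvalues $\nu_i$ and $\nu_i'$. If $U$ is a local minimum or maximum of $\|N-UN'U^\dagger\|_F$ on $\mathcal{U}(D)$, then
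\begin{equation}\nonumber
\|N-UN'U^\dagger\|_F^2=\sum_i|\nu_i-\nu'_{\pi(i)}|^2
\end{equation}
for some permutation $\pi$. If no segment joining two distinct eigenvalues of $N$ is perpendicular to such a segment for $N'$, then $N$ commutes with $UN'U^\dagger$.
\end{Corollary}

Indeed, write $N=O_1+iO_2$ and $N'=\sigma_1+i\sigma_2$ with Hermitian parts. Normality says that these are commuting data, and the squared distance is a constant minus $2F(U)$.

\subsection{False traps created by ties}

To see that ties cannot be ignored, take $D=4$ and
\begin{align}
\sigma_1&=\diag\{3,7,4,0\}, & O_1&=\diag\{1,0,0,0\},\nonumber\\
\sigma_2&=\diag\{3,7,0,4\}, & O_2&=\diag\{0,1,0,0\}.\label{tieexample}
\end{align}
Up to the overall factor $28$, these are two equiprobable two-qubit states.

Each $\sigma_m$ has a simple spectrum. A simultaneous point therefore has $U^\dagger|1\rangle\propto|j\rangle$ and $U^\dagger|2\rangle\propto|l\rangle$ for some $j\neq l$. The global maximum is $11$, attained at $(j,l)=(2,4)$ and $(3,2)$. Every other pair is strictly improved by changing one index to an unused one. By Eq.~(\ref{classicalH}), \textit{no simultaneous point is an FT}.

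Now consider the block-diagonal subgroup $\mathcal{U}(2)\times\mathcal{U}(2)$. All of its points satisfy Eq.~(\ref{crit}) and have $F=10$. Let $U$ be the Hadamard gate on the first block and the identity on the second. On the first block,
\begin{equation}\nonumber
B_1=B_2=\begin{pmatrix}5&-2\\-2&5\end{pmatrix}.
\end{equation}
The directions transverse to the subgroup are spanned by $|\psi\rangle\langle3|$, $|\psi\rangle\langle4|$, and their adjoints, with $\psi$ in the first block. On the first two families, $\cH$ acts on $\psi$ by
\begin{equation}\nonumber
\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}5&-2\\-2&1\end{pmatrix},
\end{equation}
respectively. Both matrices are positive definite, so $U$ is a local maximum with value $10<11$. Thus this landscape has FTs, although a test of all simultaneous points would find none.

\section{Landscapes with More Terms}\label{sec4}

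\subsection{Failure of the block structure for three terms}

Let $D=4$, and for $m=1,2,3$ set
\begin{equation}\nonumber
O_m=|m\rangle\langle m|,\qquad \sigma_m=\Id+|4\rangle\langle4|-|m\rangle\langle m| .
\end{equation}
Then $F(U)=4-\sum_{i=1}^4|U_{ii}|^2$, and a global maximum is
\begin{equation}\nonumber
U=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
\end{equation}
Both joint spectra are simple. A nonzero common invariant subspace is therefore spanned by basis vectors, and also by columns of $U$. It contains one column, hence three basis vectors, hence at least two columns, and so it is the whole space. Since $F$ is not constant, there is no flat block. The decomposition in Theorem~\ref{thm1} thus does not extend to $M=3$.

\subsection{Robust non-simultaneous false traps}

The last two examples both have ties. With four terms, non-simultaneous FTs no longer need any coincidence in the spectra.

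\begin{Theorem}\label{thm2}
For every $M\geq4$ and $D\geq10$, there is a nonempty open set of commuting data, all without ties, for which $F$ has a non-simultaneous FT.
\end{Theorem}

The proof is given in Appendices~\ref{appB} and~\ref{appC}, and its mechanism is as follows. We choose the spectra so that certain transpositions slightly improve on the identity. They form the edges of a graph on ten basis states. Small rotations along adjacent edges compete at fourth order, but the cost cancels by interference around a quadrilateral if opposite edges have equal amplitudes and suitable phases. In our graph, these equalities link all sixteen edges, so that no transposition can grow by itself. Four pairs of adjacent edges belong to no common quadrilateral. Their cost does not cancel, and it stops the common growth at a nonzero amplitude.

\subsection{Projective measurements}

The FTs constructed for Theorem~\ref{thm2} are close to the identity. With more terms, there is a short explicit example that is far from every permutation and arises in state discrimination.

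\begin{Theorem}\label{thm3}
Let $D=M=7$ and $O_m=|m\rangle\langle m|$, and fix $0<c<1/2$. For a nonempty open set of diagonal ensembles $\{\omega_m,\rho_m\}$, the landscape has a non-simultaneous FT in which every row has four entries of modulus larger than $c$.
\end{Theorem}

\textit{Proof.} Label the basis by $\mathbb{Z}_7$, and let $J=\{0,1,2,4\}$. Start with $\omega_m=1/7$ and with $\rho_m$ uniform on $m+J$. Then $F\leq1/4$, with equality exactly when $U$ is supported on the positions $(i,i+d)$, $d\in J$. One such unitary is the circulant matrix with first row
\begin{equation}\nonumber
\tfrac12(-1,1,1,0,1,0,0),
\end{equation}
which is a normalized weighing matrix of order seven~\cite{GS}.

Suppose that a unitary has exactly this support, and write $w(i,d)=|U_{i,i+d}|$. For $d\in\{1,2,4\}$, rows $i$ and $i+d$ overlap only in columns $i+d$ and $i+2d$. These two columns overlap only in those two rows. The resulting $2\times2$ submatrix has nonzero entries, orthogonal rows, and orthogonal columns. Its diagonally opposite entries therefore have equal moduli:
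\begin{equation}\nonumber
w(i,d)=w(i+d,d),\qquad w(i,2d)=w(i+d,0).
\end{equation}
The first relation makes $w(i,d)$ independent of $i$ for $d\neq0$. The second then forces all $28$ moduli to be equal, and hence equal to $1/2$.

Let $\cC$ be the compact set of unitaries with $|U_{i,i+d}|\geq c$ for all $i$ and all $d\in J$. We have shown that $F$ reaches $1/4$ on $\cC$, and that it is strictly smaller on the compact subset where one of these moduli equals $c$. For all nearby ensembles, the maximum over $\cC$ is therefore attained away from this subset, at a local maximum of $F$.

Finally, restrict to the open dense set of ensembles for which the optimal permutation is unique and each $\rho_m$ has a simple spectrum. There, both the global maxima and the simultaneous points have only one nonzero entry in each row. The local maximum in $\cC$ is thus a non-simultaneous FT, as claimed.

\section{Discussions}\label{sec5}

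Our proof provides explicit escape directions. Consider a non-classical critical point of a two-term problem without ties. By the proofs of Lemmas~\ref{lem1} and~\ref{lem2}, the implication~(\ref{isotropic}) must fail for some $X\in\{y,z,x,S\}$. For this $X$ and small $\eta>0$, the second derivative of $F$ along $X\mp\eta\cH X$ is $\pm2\eta\|\cH X\|_F^2+O(\eta^2)$. The point is thus a strict saddle for both maximization and minimization, and four candidates for $X$ suffice in every dimension.

The classification is also stable under small violations of commutativity. Fix data as in Corollary~\ref{cor1} and a neighborhood of their set of local maxima. For all sufficiently close data, commuting or not, every local maximum lies in this neighborhood. Otherwise, compactness of $\mathcal{U}(D)$ would produce a limit point that satisfies (ii) but not (i).

Reference~\cite{Ge} traces FTs to incompatible spectral orderings, which is a property of permutations. Our results show that this description accounts for all FTs of two-term and three-outcome problems with commuting data and no ties. The FTs of Theorems~\ref{thm2} and~\ref{thm3} have a different origin, namely interference between transition amplitudes. They cannot be located by inspecting permutations, and they survive small perturbations of the data.

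Finally, one case remains unresolved. We do not know whether three-term commuting data without ties can have a non-classical local maximum. This case includes four-outcome measurements. The example in Sec.~\ref{sec4}\,A shows that it cannot be settled by extending the block decomposition.

\section{Conclusion}\label{sec6}

We have asked whether the false traps of commuting data must be simultaneous critical points. For two terms and for three-outcome measurements, they must be unless the spectra have a tie, and Corollary~\ref{cor1} then lists all of them. For arbitrary two-term commuting data, Theorem~\ref{thm1} decomposes every local optimum into flat blocks and yields a local Hoffman--Wielandt theorem. For four or more terms in dimension at least ten, Theorem~\ref{thm2} gives non-simultaneous FTs on an open set of data. It remains to decide the generic three-term case and to find the smallest dimension in which such robust traps occur.

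\appendix

\section{Proof of Lemma~\ref{lem2}}\label{appA}

We use induction on the dimension. All hypotheses pass to the orthogonal complement of a common invariant subspace, so it suffices to find one flat block. If $x=y=z=0$, then the four matrices commute, and any common eigenvector spans a flat block.

Otherwise, choose a joint eigenspace $\mathcal{V}$ of $x,y,z$ on which they do not all vanish. On $\mathcal{V}$, the matrix~(\ref{xyz}) becomes a nonzero real $2\times2$ matrix with zero trace and zero determinant.

For a real invertible $2\times2$ matrix $L$, consider the substitution
\begin{equation}\nonumber
A_p\to\sum_kL_{pk}A_k,\qquad B_q\to\sum_kB_k(L^{-1})_{kq}.
\end{equation}
It replaces $K$ by $LKL^{-1}$, and it preserves both the hypotheses and the notion of a flat block. Bringing the nilpotent matrix to Jordan form, we may thus assume that
\begin{equation}\nonumber
(x,y,z)=(0,1,0)\quad\text{on }\mathcal{V}.
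\end{equation}

We first show that $A_2$ and $B_1$ preserve $\mathcal{V}$. The relations $a_1a_2=a_2a_1$ and $b_1b_2=b_2b_1$ give
\begin{align*}
[A_1,z]&=[A_2,x], & -[A_1,x]&=[A_2,y],\\
[B_1,y]&=[B_2,x], & -[B_1,x]&=[B_2,z].
\end{align*}
Take $v\in\mathcal{V}$, and let $u$ be a joint eigenvector of $x,y,z$ with eigenvalues $(\xi,\eta,\zeta)\neq(0,1,0)$. Put $\alpha_p=\langle u|A_p|v\rangle$ and $\beta_p=\langle u|B_p|v\rangle$. The matrix elements of the four relations are
\begin{align*}
\zeta\alpha_1&=\xi\alpha_2, & \xi\alpha_1&=(1-\eta)\alpha_2,\\
(1-\eta)\beta_1&=-\xi\beta_2, & \xi\beta_1&=-\zeta\beta_2 .
\end{align*}
Each line is a homogeneous linear system whose determinant is, up to sign,
\begin{equation}\nonumber
\xi^2+\eta\zeta-\zeta=-\zeta .
\end{equation}
If $\zeta\neq0$, all four matrix elements vanish. If $\zeta=0$, then $\xi=0$ and $\eta\neq1$, so again $\alpha_2=\beta_1=0$. The vectors $u$ span $\mathcal{V}^\perp$, which proves the claim.

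Since $z=0$ on $\mathcal{V}$, the restrictions of $A_2$ and $B_1$ to $\mathcal{V}$ commute. They have a common eigenvector, with eigenvalues $\alpha$ and $\beta$, say. Hence
\begin{equation}\nonumber
\mathcal{E}=\{w\in\mathbb{C}^D:\ A_2w=\alpha w,\ B_1w=\beta w\}
\end{equation}
is nonzero.

For $w\in\mathcal{E}$ we have $zw=i[A_2,B_1]w=0$, and so $x^2w=-yzw=0$. As $x$ is Hermitian, $xw=0$. This means that
\begin{equation}\nonumber
[A_1,B_1]w=[A_2,B_2]w=0 .
\end{equation}
Together with $[A_1,A_2]=[B_1,B_2]=0$, these equations show that $A_1w\in\mathcal{E}$ and $B_2w\in\mathcal{E}$. Thus $\mathcal{E}$ is invariant under all four matrices.

On $\mathcal{E}$, the operators $A_2$ and $B_1$ are scalars. The differences $\bo-\bo'$ therefore lie on the first coordinate axis, and the differences $\bl-\bl'$ lie on the second. Hence $\mathcal{E}$ is a flat block, which completes the proof.

\section{A criterion for false traps near the identity}\label{appB}

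For commuting data, define
\begin{align}
g_{ik}&=W_{ii}+W_{kk}-W_{ik}-W_{ki}\nonumber\\
&=\langle\bo_i-\bo_k,\bl_i-\bl_k\rangle,\label{gdef}\\
\gamma_{ik}&=(W_{ik}-W_{ki})/2,\nonumber\\
t_{ijk}&=\gamma_{ij}+\gamma_{jk}+\gamma_{ki}.\nonumber
\end{align}
Let $G$ be a triangle-free graph on the $D$ basis labels, with at least one edge. In what follows, $Y$ is a Hermitian matrix supported on the edges $e$ of $G$, and $\|Y\|^2=\sum_e|Y_e|^2$. Put $T_{ik}(Y)=\sum_jt_{ijk}Y_{ij}Y_{jk}$ and
\begin{equation}\label{energy}
E(Y)=\sum_{\{i,k\}}\left[\frac{g_{ik}}4\,|(Y^2)_{ik}|^2-\frac{|T_{ik}(Y)|^2}{g_{ik}}\right].
\end{equation}
The sum runs over pairs of distinct vertices that have a common neighbor. Such pairs are not edges. The function $E$ is homogeneous of degree four.

For $c>0$, let
\begin{equation}\nonumber
\cK=\{Y:\ \|Y\|=1,\ |Y_e|\geq c\ \text{for every edge } e\},
\end{equation}
and let $\partial\cK$ be the subset on which $|Y_e|=c$ for some $e$.

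\begin{Lemma}\label{lem3}
Consider commuting data that depend continuously on a small parameter $\epsilon\geq0$, with $g_{ik}=-\epsilon^2$ on every edge of $G$. Suppose that at $\epsilon=0$ we have $g_{ik}>0$ for all other pairs $i\neq k$, and
\begin{equation}\label{well}
0<\min_{\cK}E<\min_{\partial\cK}E .
\end{equation}
Then, for every sufficiently small $\epsilon>0$, these data and all sufficiently close data have an FT that is not a permutation matrix with phases.
\end{Lemma}

\textit{Proof.} For small Hermitian $X$ with zero diagonal, set
\begin{equation}\nonumber
U(X)=R+iX,\qquad R=\sqrt{\Id-X^2}.
\end{equation}
Together with left multiplication by diagonal phases, this gives a chart of $\mathcal{U}(D)$ near the identity. The phases do not affect $F$. A sufficiently small local maximizer of $F(U(X))$ therefore gives a local maximum on $\mathcal{U}(D)$.

By double stochasticity,
\begin{equation}\nonumber
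F(U)-F(\Id)=\sum_{i\neq k}\left(\gamma_{ik}-\frac{g_{ik}}2\right)|U_{ik}|^2 .
\end{equation}
Substitute
\begin{equation}\nonumber
|U_{ik}|^2=|R_{ik}|^2+|X_{ik}|^2-2\,{\rm Im}(X_{ik}R_{ki})
\end{equation}
and $R=\Id-X^2/2+O(\|X\|^4)$. This yields
\begin{align}
F(U(X))-F(\Id)={}&-\sum_{i<k}g_{ik}\Big(|X_{ik}|^2+\tfrac14|(X^2)_{ik}|^2\Big)\nonumber\\
&+2\sum_{i<j<k}t_{ijk}\,{\rm Im}(X_{ij}X_{jk}X_{ki})\nonumber\\
&+O(\|X\|^5),\label{expansion}
\end{align}
uniformly for bounded data.

Write $X=\epsilon Y+\epsilon^2Z$, where $Z$ is supported on the off-diagonal non-edges. There is no term of order $\epsilon^3$ in Eq.~(\ref{expansion}), because $G$ has no triangles. After division by $\epsilon^4$, the expression converges uniformly on compact sets to
\begin{align*}
\Phi(Y,Z)=\|Y\|^2-\sum_{\{i,k\}\notin G}\Big[&g_{ik}|Z_{ik}|^2+\frac{g_{ik}}4|(Y^2)_{ik}|^2\\
&-2\,{\rm Im}\big(T_{ik}\overline{Z_{ik}}\big)\Big],
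\end{align*}
with coefficients evaluated at $\epsilon=0$. Completing the square gives
\begin{align*}
\Phi(Y,Z)&=\|Y\|^2-E(Y)-Q(Y,Z),\\
Q(Y,Z)&=\sum_{\{i,k\}\notin G}g_{ik}\,\big|Z_{ik}+iT_{ik}/g_{ik}\big|^2 .
\end{align*}

Let $\mu=\min_{\cK}E$. Let $\cC$ be the compact set of pairs $(Y,Z)$ with $Y=\sqrt r\,\hat Y$ and
\begin{equation}\nonumber
\hat Y\in\cK,\qquad \frac1{4\mu}\leq r\leq\frac1\mu,\qquad Q(Y,Z)\leq1 .
\end{equation}
On this set, $\Phi\leq r-\mu r^2\leq1/(4\mu)$. Equality holds exactly when $r=1/(2\mu)$, $E(\hat Y)=\mu$, and $Q=0$. By Eq.~(\ref{well}), all such points are interior to $\cC$. Thus the maximum of $\Phi$ on $\cC$ strictly exceeds its maximum on the boundary of $\cC$.

By uniform convergence, the same holds for $F(U(\epsilon Y+\epsilon^2Z))$ when $\epsilon$ is small. This function therefore has a local maximum in $\cC$. Everywhere on $\cC$ we have $U=\Id+i\epsilon Y+O(\epsilon^2)$, with $|Y_e|$ bounded away from zero, so $U$ is not a permutation matrix with phases. Moreover, $F=F(\Id)+O(\epsilon^4)$ on $\cC$, whereas the transposition along an edge has value $F(\Id)+\epsilon^2$. Hence the local maximum is not global.

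For fixed small $\epsilon$, both comparisons of $F$ are strict inequalities between maxima over fixed compact sets. They persist under small changes of the data, which proves the lemma.

\section{Proof of Theorem~\ref{thm2}}\label{appC}

We first construct data with $M=4$ and $D=10$ that satisfy the hypotheses of Lemma~\ref{lem3}.

\subsection{The graph}

Take a ring with vertices $r\in\mathbb{Z}_8$ and edges $\{r,r+1\}$. Add two poles $n$ and $s$. Join $n$ to the four even vertices and $s$ to the four odd vertices, and call these edges spokes. The resulting graph $G$ has sixteen edges. It is bipartite, with classes
\begin{equation}\nonumber
V_+=\{n,1,3,5,7\},\qquad V_-=\{s,0,2,4,6\}.
\end{equation}
The pairs with a common neighbor are exactly the pairs within one class. They are of three types:
\begin{itemize}
\item[(a)] the pairs $\{r-1,r+1\}$, whose common neighbors are $r$ and a pole;
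\item[(b)] a ring vertex $r$ and the pole not adjacent to it, whose common neighbors are $r-1$ and $r+1$;
\item[(c)] the pairs $\{r,r+4\}$, whose only common neighbor is a pole.
\end{itemize}
Fix $c=1/8$, and consider the equations
\begin{equation}\label{cancel}
(Y^2)_{ik}=0\quad\text{for all pairs of types (a) and (b)}.
\end{equation}

They have a solution in $\cK$. Assign $1/4$ to each ring edge and $(-1)^{\lfloor r/2\rfloor}/4$ to the spoke at $r$. The spokes at $r-1$ and $r+1$ then have opposite signs, so the two terms in each equation cancel.

They have no solution in $\partial\cK$. To see this, take any solution in $\cK$. Let $u_r$ be its modulus on the spoke at $r$, and let $v_r$ be its modulus on $\{r,r+1\}$. Equation~(\ref{cancel}) gives
\begin{equation}\nonumber
u_{r-1}u_{r+1}=v_{r-1}v_r,\qquad u_{r-1}v_{r-1}=u_{r+1}v_r .
\end{equation}
All factors are positive, so $u_{r-1}=v_r$ and $u_{r+1}=v_{r-1}$. Hence $u_{r+3}=u_r$. Since $3$ generates $\mathbb{Z}_8$, all sixteen moduli coincide, and they equal $1/4>c$.

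\subsection{The spectra}

For $i\in V_+$ and $j\in V_-$, set
\begin{align*}
\bo_i=\bl_i&=(\cos\phi_i,\ \sin\phi_i,\ 0,\ 0),\\
\bo_j&=(0,\ 0,\ \cosh\phi_j,\ \sinh\phi_j),\\
\bl_j&=(0,\ 0,\ -\cosh\phi_j,\ \sinh\phi_j).
\end{align*}
The matrix $W$ is symmetric, so all $t_{ijk}$ vanish. Equation~(\ref{gdef}) gives
\begin{equation}\nonumber
g_{ik}=\begin{cases}
2-2\cos(\phi_i-\phi_k), & i,k\in V_+,\\
2\cosh(\phi_i-\phi_k)-2, & i,k\in V_-,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
Choose
\begin{equation}\nonumber
\phi_n=\phi_s=0,\quad\phi_0=\phi_1=1,\quad\phi_2=\phi_3=2,
\end{equation}
and $\phi_{r+4}=\phi_r+\eta$ for $r=0,1,2,3$. For these data,
\begin{equation}\nonumber
E(Y)=\frac14\sum_{\{i,k\}}g_{ik}|(Y^2)_{ik}|^2,
\end{equation}
and this expression is continuous in $\eta$ at $\eta=0$.

At $\eta=0$, the coefficients of types (a) and (b) are positive, while those of type (c) vanish. By the previous subsection,
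\begin{equation}\nonumber
0=\min_{\cK}E<\min_{\partial\cK}E .
\end{equation}
The strict inequality persists for small $\eta>0$. In addition, the pair $\{0,4\}$ then gives $E\geq g_{04}c^4/4>0$ on $\cK$. Thus Eq.~(\ref{well}) holds.

Fix such an $\eta$. Every $g_{ik}$ that appears in Eq.~(\ref{energy}) is now positive, so $E$ depends continuously on the data, uniformly on $\cK$. Both this positivity and Eq.~(\ref{well}) therefore hold on an open neighborhood $\mathcal{N}$ of our data. This includes nearby data for which the $t_{ijk}$ do not vanish.

\subsection{Selecting the edges}

It remains to adjust the $25$ coefficients $g_{ij}$ between the two classes, which are all zero so far. Write $p_i=(\bo_i,\bl_i)\in\mathbb{R}^8$. Then $g_{ij}=q(p_j-p_i)$, where $q(\bo,\bl)=\langle\bo,\bl\rangle$ is a nondegenerate quadratic form. The points of $V_+$ and $V_-$ lie in complementary, $q$-orthogonal, four-dimensional subspaces $\mathcal{P}_+$ and $\mathcal{P}_-$. They satisfy $q=1$ and $q=-1$, respectively.

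No nonempty relatively open part of the quadric $\{q=1\}\subset\mathcal{P}_+$ lies in an affine hyperplane of $\mathcal{P}_+$. We can therefore move the five points of $V_+$ slightly along this quadric, one at a time, until they are affinely independent. The data remain in $\mathcal{N}$, and the coefficients between the classes remain zero.

Fix $j\in V_-$. The five vectors $p_j-p_i$, $i\in V_+$, are linearly independent. Indeed, suppose that $\sum_ic_i(p_j-p_i)=0$. The component in $\mathcal{P}_-$ gives $\sum_ic_i=0$, and the component in $\mathcal{P}_+$ gives $\sum_ic_ip_i=0$. Affine independence forces all $c_i$ to vanish.

Since $q$ is nondegenerate, the map
\begin{equation}\nonumber
\mathbb{R}^8\to\mathbb{R}^5,\qquad p_j\mapsto\big(q(p_j-p_i)\big)_{i\in V_+}
\end{equation}
has surjective differential at the present $p_j$, and hence has a smooth local right inverse. Applying this to each $j\in V_-$, we can prescribe arbitrary small values for all $25$ coefficients.

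Prescribe $g_{ij}=-\epsilon^2$ on the sixteen edges and $g_{ij}=\delta$ on the other nine pairs. Here $\delta>0$ is fixed and small enough that the data at $\epsilon=0$ lie in $\mathcal{N}$. This family satisfies every hypothesis of Lemma~\ref{lem3}.

\subsection{Completion of the proof}

For $D>10$, add isolated vertices $k=11,\dots,D$ with $\bo_k=\bl_k=(k\ell,0,0,0)$. For large $\ell$, all new coefficients $g_{ik}$ are positive, and $E$ is unchanged. For $M>4$, append zero coordinates to all vectors. The hypotheses of Lemma~\ref{lem3} still hold.

The lemma yields a nonempty open subset of $\mathbb{R}^{2MD}$ on which $F$ has an FT that is not a permutation matrix with phases. Intersect it with the open dense set of data that have no ties and for which $O_1$ and $\sigma_1$ have simple spectra. For such data, $[O_1,U\sigma_1U^\dagger]=0$ forces $U$ to be a permutation matrix with phases. The FT is therefore non-simultaneous, which proves Theorem~\ref{thm2}.

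\end{document}
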